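# Noisy Training on Augmented Data Yields Layerwise Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable network that is exactly equivariant is equivariant layer by layer. This leaves open why training should produce exact equivariance, since an overparameterized network can fit augmented data without it. We prove that noisy gradient descent does produce it. Consider a network made of an analytic stem with $q$ parameters, followed by a wide Tanh head of any depth. Suppose that the stem can express a non-constant invariant, and train on more than $3q$ generic augmented samples with arbitrary labels. As the temperature tends to zero, the trained network approaches one whose stem is exactly invariant on the whole input space, however overparameterized the head is. For Tanh MLPs, the weights become layerwise equivariant, and this happens in time polynomial in the inverse temperature. For a one-layer stem under a reflection, we determine the sharp sample threshold. An approximate version holds for ReLU networks at polynomial width and inverse temperature.

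## 1. Introduction

Networks trained on symmetric data often develop group actions on their latent spaces (Lenc & Vedaldi, 2015; Bökman & Kahl, 2023). Shahverdi et al. (2026) explain part of this phenomenon: if an identifiable network is equivariant from end to end, then so is each of its layers. Their hypothesis is exact equivariance on all inputs. They leave open how such parameters could arise during the optimization of an unconstrained model.

There is reason to doubt that they do. Data augmentation constrains a network on finitely many orbits. A large network can fit these orbits by memorizing every transformed copy separately, and the training loss cannot distinguish such a solution from an equivariant one.

In this work, we show that noise distinguishes them. Split the network into its first layers, the *stem*, and the remaining ones, the *head*. Making the stem invariant costs at most $q$ constraints, where $q$ is its number of parameters. This cost is paid once. In return, the head has to fit one point per sample instead of several. With enough samples, invariant solutions therefore occupy far more volume than the others, and noisy training concentrates on them. The size of the head does not enter the comparison.

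To prove this, we must rule out every other way of gaining volume. The stem could merge copies of the training samples without being invariant elsewhere. The head could degenerate, so that many constraints become dependent. We exclude the first possibility by a dimension count that is uniform over all stems, and the second by a negative moment bound for finite heads.

Our contributions are:

- We prove that noisy training drives the stem of a single finite network to exact invariance, off the training data and for arbitrary labels (Theorem 4.1). The symmetry may be finite or continuous, and may act nonlinearly.
- We prove that the dynamics gets there in time polynomial in the inverse temperature (Theorem 4.2).
- We deduce that trained Tanh MLPs become layerwise equivariant (Corollary 5.1). For example, convolution and pooling emerge in a fully connected network.
- We locate the sample threshold exactly in a basic case (Theorem 5.2), and give a non-asymptotic version for ReLU networks (Theorem 5.3).

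## 2. Related Work

**Equivariance from augmentation.** Augmentation yields equivariant predictors for linear models (Lyle et al., 2020; Duan & Montúfar, 2025). For nonlinear networks, it is known to yield equivariant ensembles (Gerken & Kessel, 2024), mean-field limits (Maass & Fontbona, 2024), and variational predictive distributions (Dong et al., 2026). Weight averaging improves approximate equivariance (Huang et al., 2026). Nordenfors et al. (2023) show that the equivariant subspace is preserved by augmented gradient flow, but may be unstable. Our results concern the weights of one finite network, and need no symmetric initialization.

**Marginal likelihood and entropy.** The idea that volume favors invariance is not ours. Van der Wilk et al. (2018) learn invariances by maximizing the marginal likelihood. Immer et al. (2022, Appendix G.2) observe that its log-determinant term rewards invariant models, which is the closest precursor of our mechanism. Ober et al. (2021) show that the same term can collapse learned features. Watanabe (2009) develops volume asymptotics for singular models, and Ziyin et al. (2025) study entropic forces in training. We show that the preference for invariance wins over all competing solutions, and forces an exact identity on all inputs.

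Empirically, Anagnostidis et al. (2023) find that augmentation with random labels produces invariant features, while the last layers memorize. They relate this to a lack of capacity for memorizing every copy. At low temperature, our results give the same division of labor with unlimited capacity in the head.

**Tools.** Our dimension count follows Sontag (2002) and Amir et al. (2023). The time bound adapts the path method of Holley et al. (1989), and connects interpolants through a wide layer as in Nguyen (2019). Identifiability of Tanh networks is due to Vlačić & Bölcskei (2021).

## 3. Formalism

### 3.1 Stems and Heads

The input space $X$ is a connected real-analytic manifold.

**Definition 3.1.** A *stem* is an analytic map $X\times\mathbb R^q\to\mathbb R^k$, written $(x,\xi)\mapsto\phi_\xi(x)$. A *head* is a Tanh MLP $F_\omega:\mathbb R^k\to\mathbb R$ with biases, at least one hidden layer, and an affine output layer. The model is
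$$f(x;\theta)=F_\omega(\phi_\xi(x)),\qquad \theta=(\xi,\omega)\in\mathbb R^p .$$

Stems may contain Tanh, GELU or SiLU layers, softmax attention, gates, and skip connections.

### 3.2 Augmented Data

**Definition 3.2.** An *augmentation scheme* is a connected analytic manifold $\mathcal S$ with analytic maps $\tau_1,\dots,\tau_m:\mathcal S\to X$, called *views*. We require $m\ge2$, and that each image has non-empty interior. A stem parameter $\xi$ is *invariant* if $\phi_\xi\circ\tau_1=\dots=\phi_\xi\circ\tau_m$.

For a non-trivial finite group $G$ acting analytically, take $\mathcal S=X$ and the views $x\mapsto g\cdot x$. For a connected Lie group, take $\mathcal S=X\times G$ and the two views $x$ and $g\cdot x$. In both cases, invariance means that $\phi_\xi(g\cdot x)=\phi_\xi(x)$ for all $g$ and all $x$.

Given samples $s_1,\dots,s_n\in\mathcal S$ and labels $y_1,\dots,y_n\in\mathbb R$, the *training inputs* are $x_{ij}=\tau_j(s_i)$. The loss is
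$$\mathcal L(\theta)=\frac12\sum_{i=1}^n\sum_{j=1}^m\big(f(x_{ij};\theta)-y_i\big)^2 .$$
An *interpolant* is a zero of $\mathcal L$. It is *regular* if the activation vectors of the last hidden layer at the $nm$ training inputs, each with a constant $1$ appended, are linearly independent.

### 3.3 Noisy Training

We consider gradient flow with weight decay and noise at temperature $T$:
$$d\theta_t=-\big(\nabla\mathcal L(\theta_t)+T\theta_t\big)\,dt+\sqrt{2T}\,dB_t. \tag{1}$$
The stem parameter is kept in a closed ball $\Xi\subset\mathbb R^q$, of any center and radius, by reflection. The head is unconstrained. Let $\pi$ be the standard Gaussian measure conditioned on $\xi\in\Xi$, and set
$$d\mu_T=Z_T^{-1}e^{-\mathcal L/T}\,d\pi .$$
Formally, (1) is the symmetric diffusion with Dirichlet form $\mathcal E(\rho)=T\int|\nabla\rho|^2d\mu_T$ (Fukushima et al., 2011). From every absolutely continuous initialization, its law converges to $\mu_T$. This measure is also the Bayesian posterior with noise variance $T$.

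**Definition 3.3.** The set $\mathcal I(\gamma)$ consists of the parameters within distance $\gamma$ of some $\theta^\circ$ whose stem is exactly invariant and which satisfies $\mathcal L(\theta^\circ)\le\gamma$.

## 4. Main Result

**Theorem 4.1.** *Suppose that:*

- *the interior of $\Xi$ contains an invariant parameter $\xi^*$ with $\phi_{\xi^*}$ non-constant,*
- *$n>3q$,*
- *every hidden layer of the head has width at least $32n^2$.*

*Then, for almost every $(s_1,\dots,s_n)$ and for all labels, there is $\alpha>0$ such that*
$$\mu_T\big(\mathcal I(T^\alpha)\big)\ge1-T^\alpha$$
*for all sufficiently small $T$.*

The labels may be class labels or pure noise, and the head has no upper bound on its size. Neither identifiability nor the adjunction property of Shahverdi et al. (2026) is assumed.

Equilibration at low temperature can take exponentially long. The next result shows that invariance emerges sooner.

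**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that:*

- *the last hidden layer has width greater than $nm$,*
- *the stem parameters that identify two of the training inputs form a set of codimension at least two.*

*Let $\theta_0$ be any regular interpolant with stem parameter in the interior of $\Xi$. Start (1) from the uniform distribution on the ball of radius $\sqrt T$ around $\theta_0$. Then there is $\alpha>0$ such that, for all sufficiently small $T$,*
$$\Pr\big(\theta_t\in\mathcal I(T^\alpha)\big)\ge1-T^\alpha\qquad\text{for every } t\ge T^{-1-p/2}.$$

Both proofs are in Appendix A.

**Remark 4.3.** Drawing the hidden weights from $\pi$ and fitting the output layer by least squares gives a regular interpolant almost surely. Its stem separates all the transformed copies. Thus the network starts by memorizing each copy, and later replaces this solution with an invariant one.

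## 5. Examples

### 5.1 Multi-Layer Perceptrons

Let a finite group $G$ act faithfully on $X=\mathbb R^{d_0}$ by a linear representation $\rho_0$. Consider a Tanh MLP with weights $W_i$, biases $b_i$, and widths $d_i\ge2$. Take its first $\ell\ge2$ layers as the stem, with $\Xi$ centered at the origin. For $\ell=2$,
$$q=d_1(d_0+1)+d_2(d_1+1).$$

If $d_1\ge|G|$, the first hypothesis of Theorem 4.1 holds. Indeed, $\sum_g\tanh(w\cdot\rho_0(g)x+b)$ is invariant, and has non-zero Hessian at the origin when $w\ne0$ and $b\neq0$. The codimension hypothesis of Theorem 4.2 holds for almost all samples. If two distinct inputs first collide in layer $i$, then $W_i$ annihilates a non-zero vector determined by the earlier layers, which imposes $d_i\ge2$ conditions.

Call a network *reduced* if no hidden neuron has zero incoming weights or zero outgoing weights, and no two neurons of a layer have the same incoming weights and bias up to a common sign. Deleting and merging neurons reduces a network without changing its function. Vlačić & Bölcskei (2021) prove that two reduced Tanh networks with the same vector-valued function differ by signed permutations of their hidden neurons.

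**Corollary 5.1.** *Suppose that the labels are not all equal. For small $T$, the nearby parameter $\theta^\circ$ provided by Theorem 4.1 or 4.2 is layerwise equivariant, after reducing its first $\ell-1$ hidden layers. That is, there are signed permutation representations $\rho_i$ of $G$, trivial for $i\ge\ell$, such that*
$$W_i\,\rho_{i-1}(g)=\rho_i(g)\,W_i,\qquad\rho_i(g)\,b_i=b_i\qquad\text{for all } i\ge1,\ g\in G. \tag{2}$$

*Proof.* This is the argument of Shahverdi et al. (2026, Theorem 4.1), applied to the stem. Since Tanh is injective, the pre-activation of layer $\ell$ is invariant. It is non-constant because $\mathcal L(\theta^\circ)$ is small. Replacing $W_1$ with $W_1\rho_0(g)$ gives another reduced network computing this pre-activation. Identifiability provides signed permutations satisfying (2). They are unique, because the rows of $(W_i,b_i)$ are non-zero and distinct up to sign. Uniqueness implies $\rho_i(gh)=\rho_i(g)\rho_i(h)$. For $i>\ell$, (2) is trivial. ∎

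**Convolution and pooling.** Let $G$ be cyclic of odd prime order $r$, acting by shifts on zero-mean signals in $\mathbb R^r$. Take $\ell=2$ and $d_1\ge r$. A first-layer neuron fixed up to sign is fixed, because $r$ is odd. Its weight vector is then an invariant linear form on zero-mean signals, and so vanishes. Hence all neurons of the reduced first layer lie in free orbits. After sign changes, (2) says that the first layer is a circular convolution, and that the second sums each channel over all positions before mixing the channels.

### 5.2 A Sharp Threshold

Let $g$ be a linear involution of $\mathbb R^d$, such as the mirroring of images. Assume that both eigenspaces $V_+$ and $V_-$ are non-zero, and augment by $G=\{1,g\}$. Take the one-layer stem $\tanh(Wx+b)$ of width $k\ge2$, with $\Xi$ centered at the origin. It is invariant exactly when the restriction $W_-$ of $W$ to $V_-$ vanishes. This imposes $\kappa=k\dim V_-$ conditions.

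**Theorem 5.2.** *Let the labels be distinct, and let the hidden widths of the head be at least $32n^2$. For almost all samples:*

- *If $n>\kappa$, then $\mu_T\big(|W_-|\ge s\sqrt T\big)\le Cs^{-(n-\kappa)}$ for all $s\ge1$ and all small $T$, with $C$ independent of both.*
- *If $n<\kappa$, then every weak limit of the law of $(W,b)$ under $\mu_T$, as $T\to0$, is absolutely continuous.*

The proof is in Appendix B. In the second case, the limit gives probability zero to $Wg=\rho W$ for every signed permutation $\rho$. The transition therefore occurs at $n=\kappa$, independently of the head. In particular, the linear dependence on $q$ in Theorem 4.1 is necessary.

### 5.3 Attention and Continuous Groups

Let $G=\mathrm{SO}(d)$ rotate all the tokens of a point cloud. An attention head whose scores are inner products of the points, and whose values read only positional encodings, is invariant and non-constant. Theorem 4.1 thus applies to an unconstrained attention stem that can express such a head. From $3q+1$ point clouds, each shown with one random rotation, the stem becomes invariant under all rotations. Layerwise equivariance inside this stem depends on identifiability, which we do not address.

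### 5.4 ReLU Networks

The constants in Theorem 4.1 are not explicit. An approximate version holds at polynomial scales, without analyticity. Take two views per sample, let $\Xi$ be the unit ball, and use the head
$$F_\omega(u)=D^4N^{-1/2}\sum_{j=1}^Na_j\max(0,\,w_j\cdot u+b_j).$$

**Theorem 5.3.** *Fix $\eta\in(0,1)$, and let $D\ge\max(n,k)$ be sufficiently large in terms of $\eta$. Suppose that:*

- *$|\phi_\xi(x)|\le1$, and $\phi_\xi(x)$ is $D$-Lipschitz in $\xi$,*
- *the labels lie in $[-1,1]$ and are pairwise at least $1/D$ apart,*
- *some $\xi^*\in\Xi$ identifies the two views of each sample, and keeps different samples at least $1/D$ apart,*
- *$n\ge2q/\eta$, $\ N\ge D^{60}$, and $T=D^{-300/\eta}$.*

*Then the following holds with $\mu_T$-probability at least $1-D^{-n}$. The stem keeps views of different samples more than $D^{-8}$ apart. For all but $\eta n$ samples, it maps the two views to within $D^{-16}$ of each other.*

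The proof is in Appendix C. We have not optimized the exponents.

## 6. Conclusions, Limitations, and Future Work

We have shown that noisy training on augmented data selects exactly invariant stems, even when the head could memorize every transformed copy. Together with identifiability, this proves that layerwise equivariance emerges in unconstrained Tanh networks.

The results have limits. They concern invariant tasks, a bounded stem, and a wide head. Exactness is a zero-temperature limit, with weight decay proportional to the temperature. The exponent in Theorem 4.2 grows with the number of parameters, so it rules out an exponential wait but does not give an efficient algorithm. We make no claim about noiseless gradient descent or mini-batch noise.

Finally, Theorem 4.1 does not say which invariant stem is selected, and the selected features need not be useful for prediction. Determining the latent actions in general, and treating non-trivial actions on the output, remain open.

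## A. Proof of the Main Result

Write $\varepsilon=\sqrt T$ and $Z_T(A)=\int_Ae^{-\mathcal L/T}d\pi$. The positive constants $c,C$ may change from line to line. In Appendices A and B they may depend on the architecture and the data, but not on $T$.

We use two standard facts on subanalytic sets (Bierstone & Milman, 1988). First, the dimension of a set is at most that of its projection plus the largest dimension of a fiber. Second, a continuous subanalytic function $\delta\ge0$ on a compact subanalytic set satisfies the Łojasiewicz inequality $\delta\ge c\operatorname{dist}(\cdot,\delta^{-1}(0))^\lambda$ for some $\lambda>0$.

### A.1 Distinct Points Impose Independent Constraints

**Lemma A.1.** *Let the hidden widths of the head be at least $32r^2$, and let its parameters be independent centered Gaussians of a fixed variance. Let $u_1,u_1',\dots,u_r,u_r'$ be distinct points in a fixed bounded set. Put $\Delta_i=|u_i-u_i'|$, and let $\delta\le1$ be a lower bound on the distances between points of different pairs. Let $K$ be the Gram matrix of the last hidden layer at these $2r$ points. Then, uniformly in the points,*
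$$\mathbb E\,(\det K)^{-1/2}\le C\,\delta^{-8r^2}\prod_i\Delta_i^{-1}. \tag{3}$$
*Consequently, for the vector $F\in\mathbb R^{2r}$ of outputs and any $y\in\mathbb R^{2r}$,*
$$\mathbb E\,e^{-|F-y|^2/2T}\le C\,T^r\,\delta^{-8r^2}\prod_i\Delta_i^{-1}. \tag{4}$$

*Proof.* Given the hidden weights, $F$ is Gaussian with covariance at least $cK$. Its density is at most $C(\det K)^{-1/2}$, so (3) implies (4). Put $M=2r$. An index $a$ will range over all $M$ points.

**One neuron.** Let the neuron have weights $(w,b)$. Put $t_a=e^{2w\cdot u_a}$ and $\beta=e^{-2b}$, so that
$$\tanh(w\cdot u_a+b)=\frac{t_a-\beta}{t_a+\beta}.$$
Let $h\in\mathbb R^M$ have the entries
$$h_i=\tanh(w\cdot u_i+b),\qquad h_i'=\frac{\tanh(w\cdot u_i'+b)-\tanh(w\cdot u_i+b)}{\Delta_i}.$$
With $\nu=1/(8M)$, we claim that every unit vector $v\in\mathbb R^M$ satisfies
$$\mathbb E\,|v\cdot h|^{-\nu}\le C\delta^{-2M\nu}. \tag{5}$$

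Write $v\cdot h=\sum_a\tilde v_a\tanh(w\cdot u_a+b)$. The coefficients at $u_i$ and $u_i'$ are $v_i-v_i'/\Delta_i$ and $v_i'/\Delta_i$. Then $v\cdot h=P(\beta)/\prod_a(t_a+\beta)$, where the polynomial $P$ has degree at most $M$, does not depend on $b$, and satisfies
$$P(-t_a)=2t_a\tilde v_a\prod_{a'\ne a}(t_{a'}-t_a). \tag{6}$$
Choose $i$ with $|v_i|+|v_i'|\ge r^{-1/2}$. Let $Q(t)=2t\prod_a(t_a-t)$, where the product runs over the points outside pair $i$, and let $R(t)=P(-t)/Q(t)$. By (6),
$$v_i=\frac{R(t_i)-R(t_i')}{t_i'-t_i},\qquad v_i'=\frac{\Delta_i\,R(t_i')}{t_i-t_i'} .$$

Let $E\ge1$ denote any quantity of the form $Ce^{C(|w|+|b|)}$, and let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. The values and the divided difference of $P(-t)$ at $t_i,t_i'$ are at most $E\|P\|$. Those of $Q$ are at most $E$. The quotient rule for divided differences gives
$$r^{-1/2}\le E\,\|P\|\;\frac{1+\Delta_i/|t_i-t_i'|}{|Q(t_i)\,Q(t_i')|}.$$
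Also $|t_a-t_{a'}|\ge|w\cdot(u_a-u_{a'})|/E$. Hence there are deterministic unit vectors $e_l$ with
$$\|P\|^{-1}\le E\,\delta^{-2M}\prod_{l=1}^{2M-3}\big(1+|w\cdot e_l|^{-1}\big).$$
Next, factor $P$ over $\mathbb C$, with roots $\zeta_l$. Then
$$\frac{\|P\|}{|P(\beta)|}\le\prod_l\frac{1+|\zeta_l|}{|\beta-\zeta_l|}\le E\prod_l\big(1+|\beta-\zeta_l|^{-1}\big).$$

Together, these estimates bound $\delta^{2M}|v\cdot h|^{-1}$ by a product of at most $3M$ factors, counting $E$. Each factor has a bounded moment of order $1/2$. For the factors involving $\zeta_l$, this holds because $\beta$ has a bounded density and is independent of $w$, which determines the roots. Since $3M\nu\le1/2$, Hölder's inequality proves (5).

**One hidden layer.** Choose $8M$ disjoint blocks of $M$ neurons, which is possible since $8M^2=32r^2$. Let $J$ be the determinant of the vectors $h^{(1)},\dots,h^{(M)}$ of one block. Then $|J|\ge\prod_j|v^{(j)}\cdot h^{(j)}|$, where $v^{(j)}$ is a unit vector orthogonal to the earlier vectors and determined by them. Successive conditioning in (5) gives $\mathbb E|J|^{-\nu}\le C\delta^{-2M^2\nu}$. By the Cauchy–Binet formula,
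$$(\det K)^{1/2}\ge\Big(\prod_i\Delta_i\Big)\max_{\text{blocks}}|J|\ge\Big(\prod_i\Delta_i\Big)\prod_{\text{blocks}}|J|^{\nu}.$$
The blocks are independent and $2M^2=8r^2$, so (3) follows.

**More hidden layers.** Let $\hat u_a$ be the images of the points under the first hidden layer, of width $N$. They lie in a fixed bounded set. Let $\Lambda$ be the maximum of $1$ and of all the ratios $|u_a-u_{a'}|/|\hat u_a-\hat u_{a'}|$. By induction on the depth, it suffices to show that $\mathbb E\Lambda^{9r^2}\le C$.

Since $\tanh'(z)\ge e^{-2|z|}$, each ratio is at most $\prod_{j\le N}\big(E_j|w_j\cdot e|^{-1}\big)^{1/N}$ for a deterministic unit vector $e$. The factors are independent, and $9r^2/N<1/2$. The required moment is therefore bounded. ∎

### A.2 Non-Invariant Stems Produce Many Points

**Lemma A.2.** *For almost every $(s_1,\dots,s_n)$, every non-invariant stem takes at least $2(n-q)$ distinct values on the training inputs.*

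*Proof.* Fix two views $\tau_j,\tau_l$. Let $U\subseteq\mathbb R^q$ be the open set on which $u=\phi_\xi\circ\tau_j$ and $u'=\phi_\xi\circ\tau_l$ are different functions. For $\xi\in U$ the stem is non-constant. Both $u$ and $u'$ are then non-constant, because the images of the views have non-empty interior.

Call an index $i$ *bad* if $u(s_i)=u'(s_i)$, or if one of these two values equals $u(s_{i'})$ or $u'(s_{i'})$ for some $i'<i$. Given $\xi\in U$ and $s_1,\dots,s_{i-1}$, the samples $s_i$ that make $i$ bad form a proper analytic subset of $\mathcal S$.

Fix $q+1$ indices, and consider the analytic subset of $U\times\mathcal S^n$ on which all of them are bad. Adding one sample at a time, we see that its dimension is at most $q+n\dim\mathcal S-(q+1)$. Its projection to $\mathcal S^n$ has measure zero.

Discard these finitely many null sets. For every non-invariant $\xi$, a suitable pair of views now has at most $q$ bad indices. Each other index contributes two new values. ∎

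### A.3 Proof of Theorem 4.1

**Lower bound.** Suppose that $\Sigma$ is a compact submanifold of codimension $j$, possibly with boundary, which consists of interpolants and lies in the interior of the parameter domain. Its $\varepsilon$-neighborhood has volume at least $c\varepsilon^j$, and $\mathcal L\le C\varepsilon^2$ there. Hence
$$Z_T\ge c\,\varepsilon^{j}. \tag{7}$$

For almost all samples, the $n$ points $u_i=\phi_{\xi^*}(x_{i1})$ are distinct. Apply Lemma A.1 to them, adding one point if $n$ is odd. For almost all hidden weights, their last-layer activation vectors are linearly independent. So there is a head with $F_\omega(u_i)=y_i$ for all $i$, at which $\omega\mapsto(F_\omega(u_i))_i$ is a submersion. Near this head,
$$\{(\xi^*,\omega):F_\omega(u_i)=y_i\text{ for all }i\} \tag{8}$$
is a manifold of codimension $n+q$. It consists of interpolants because $\xi^*$ is invariant. Thus $Z_T\ge c\,\varepsilon^{n+q}$.

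**Upper bound.** Put $r=n-q$. Let $\delta(\xi)$ be the maximum, over all choices of $2r$ training inputs, of the smallest distance between their images under $\phi_\xi$. This function is continuous and subanalytic on $\Xi$. It vanishes at $\xi^*$, since $2r>n$. By Lemma A.2, it vanishes only at invariant parameters. Define
$$A_1=\{\delta(\xi)\ge\varepsilon^{1/(18r^2)}\},\qquad A_2=\{\mathcal L\ge\varepsilon\},\qquad A_3=\{|\omega|\ge\log(1/\varepsilon)\}.$$

For a stem in $A_1$, keep only the terms of $\mathcal L$ at the $2r$ chosen inputs. Pair these inputs arbitrarily and apply (4). Since $8r^2+r\le9r^2$ and $2r\ge n+q+1$,
$$Z_T(A_1)\le C\varepsilon^{2r-1/2}\le C\varepsilon^{n+q+1/2}.$$
Moreover, $Z_T(A_2)\le e^{-1/\varepsilon}$, and $Z_T(A_3)$ is smaller than every power of $\varepsilon$ by the Gaussian tail bound.

Let $\theta=(\xi,\omega)$ lie outside these three sets. By the Łojasiewicz inequality, there is an invariant $\xi^\circ\in\Xi$ with $|\xi-\xi^\circ|\le C\varepsilon^{c}$. If the head has $L$ affine maps, it is Lipschitz with constant $|\omega|^L\le\log^L(1/\varepsilon)$. Hence $\theta^\circ=(\xi^\circ,\omega)$ satisfies
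$$\mathcal L(\theta^\circ)\le2\varepsilon+C\varepsilon^{2c}\log^{2L}(1/\varepsilon).$$
For small enough $\alpha<1/8$ and all small $T$, the complement $A$ of $\mathcal I(T^\alpha)$ therefore satisfies
$$Z_T(A)\le C\varepsilon^{n+q+1/2}. \tag{9}$$
Dividing by $Z_T$ gives $\mu_T(A)\le C\varepsilon^{1/2}\le T^\alpha$. ∎

### A.4 Proof of Theorem 4.2

**The regular interpolants are connected.** Consider the hidden weights, including $\xi$ in the interior of $\Xi$. Two training inputs collide before the last hidden layer only in codimension at least two. This is assumed for the stem, and holds in the head by the argument of Section 5.1.

Without collisions, (6) shows that no non-zero vector is orthogonal to the activations of a neuron for all of its weights. So, as long as the rank is below $nm$, each new neuron increases it, except on a proper analytic subset of its weights. There are more than $nm$ neurons, so a rank deficiency requires two such failures. It therefore also has codimension at least two.

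Thus the hidden weights of full rank form a connected open set. The regular interpolants form an affine bundle over it, and hence a connected manifold.

**A path to the invariant interpolants.** Let $\psi$ be the part of the head before its last hidden layer. For a vector $w$, put $t_{ij}(\xi)=\exp\big(2w\cdot\psi(\phi_\xi(x_{ij}))\big)$. Choose $\psi$ and $w$ generically. Then the $n$ numbers $t_{i1}(\xi^*)$ are distinct, and for almost every $\xi$ all $nm$ numbers $t_{ij}(\xi)$ are distinct.

Give $nm-1$ neurons of the last hidden layer the weight $w$ and distinct biases $b_l$. By partial fractions, these neurons and the constant span the functions
$$P(t)/Q(t),\qquad\deg P<nm,\qquad Q(t)=\prod_l\big(t+e^{-2b_l}\big).$$
For $\xi$ near $\xi^*$, the polynomials $\Pi_i(t)=\prod_j(t-t_{ij}(\xi))$ are pairwise coprime. By the Chinese remainder theorem, there is a unique $P$ of degree below $nm$ with
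$$P\equiv y_iQ\pmod{\Pi_i}\qquad\text{for all } i.$$
It depends analytically on $\xi$, by Cramer's rule. Setting the other output weights to zero gives an analytic family of interpolants near $\xi^*$.

For almost every $\xi$, the member of this family is regular. At $\xi^*$, the activation vectors have rank $n$, so (8) is a manifold near this member. Let $\Sigma$ be a small closed ball in that manifold. We conclude that every point of $\Sigma$ is joined to $\theta_0$ by a path of interpolants of length at most $C$. These paths lie in a compact set $\Gamma$ in the interior of the domain.

**The dynamics.** Let $\rho_t$ be the density of the law of $\theta_t$ with respect to $\mu_T$, and put $I=\int\rho_t^2\,d\mu_T$. Let $\bar\rho(\theta)$ be the Lebesgue average of $\rho_{2t}$ over the $\varepsilon$-ball around $\theta$. Symmetry of the semigroup and the spectral theorem give
$$I=\int\rho_0\,\rho_{2t}\,d\mu_T=\bar\rho(\theta_0),\qquad\mathcal E(\rho_{2t})\le I/t .$$

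On the $\varepsilon$-neighborhood of $\Gamma$, the Lebesgue density of $\mu_T$ is at least $c/Z_T$. By Cauchy–Schwarz,
$$|\nabla\bar\rho|^2\le C\,\varepsilon^{-p}Z_T\,I/(Tt)\qquad\text{on }\Gamma .$$
Every $\varepsilon$-ball meets $\Sigma$ in volume at most $C\varepsilon^{p-n-q}$, and $\int\rho_{2t}\,d\mu_T=1$. By Fubini's theorem, the average of $\bar\rho$ over $\Sigma$ is at most $CZ_T\varepsilon^{-n-q}$. Integrating along the paths yields
$$I\le CZ_T\,\varepsilon^{-n-q}+C\big(\varepsilon^{-p}Z_T\,I/(Tt)\big)^{1/2}.$$
For $t\ge T^{-1-p/2}$, this implies $I\le CZ_T\varepsilon^{-n-q}$. Finally, by Cauchy–Schwarz and (9),
$$\Pr(\theta_t\in A)\le\big(I\,\mu_T(A)\big)^{1/2}\le C\varepsilon^{1/4}\le T^\alpha .\qquad∎$$

## B. Proof of Theorem 5.2

Put $v_i=x_i-gx_i\in V_-$ and $\Phi(W_-)=\prod_i|W_-v_i|^{-1}$. Let $\gamma$ be the smallest gap between labels, or $1$ if $n=1$. We first show that, uniformly over $\Xi$,
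$$\int e^{-\mathcal L/T}\,d\pi(\omega)\le C\,T^n\,\Phi(W_-)+e^{-c/T}. \tag{10}$$

Pair the two views of each sample. Since $\Xi$ is bounded, $\Delta_i\ge c|W_-v_i|$. Let $\delta$ be the smallest distance between stem outputs of different samples, capped at $1$.

Heads with $\mathcal L>\gamma^2/32$ contribute at most $e^{-c/T}$. For the other heads, outputs at different samples differ by at least $\gamma/2$. If $\delta<1$, this forces $|\omega|^L\delta\ge\gamma/2$. On that set, the standard Gaussian density is at most $C\exp(-c\delta^{-2/L})$ times the Gaussian density of variance $2$. Apply (4) to the latter. The exponential absorbs $\delta^{-8n^2}$, which proves (10). If $\delta=1$, apply (4) directly.

Next, $\Phi$ is locally integrable away from the origin of $\mathbb R^\kappa$. For almost all samples, any $\dim V_-$ or fewer of the $v_i$ are linearly independent. The $v_i$ in the kernel of a non-zero $W_-$ are therefore independent. The corresponding vectors $W_-v_i$ are part of a linear coordinate system, and $|z|^{-1}$ is locally integrable on $\mathbb R^k$ for $k\ge2$. Since $\Phi$ is homogeneous of degree $-n$,
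$$\int_{|W_-|\ge R}\Phi\le CR^{\kappa-n}\quad\text{if }n>\kappa,\qquad\quad\int_{|W_-|\le R}\Phi\le CR^{\kappa-n}\quad\text{if }n<\kappa .$$

Suppose that $n>\kappa$. As $V_+\ne0$, some stem with $W_-=0$ separates the samples. As in Appendix A.3, but with the other stem coordinates free, we obtain a manifold of interpolants of codimension $\kappa+n$. By (7), $Z_T\ge c\varepsilon^{\kappa+n}$. Integrating (10) gives
$$\mu_T\big(|W_-|\ge s\varepsilon\big)\le Cs^{\kappa-n}+C\varepsilon^{-\kappa-n}e^{-c/T}.$$
The event is empty unless $s\le C/\varepsilon$, so the first term absorbs the second.

Suppose that $n<\kappa$. A generic stem separates all $2n$ inputs, so Lemma A.1 provides a regular interpolant. By (7), $Z_T\ge c\varepsilon^{2n}$. By (10), the density of $(W,b)$ under $\mu_T$ is at most $C\Phi+o(1)$. Since $\Phi$ is integrable on $\Xi$, every weak limit is absolutely continuous. ∎

## C. Proof of Theorem 5.3

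Here $c,C$ are absolute constants. Let $h(u)=D^4N^{-1/2}\big(\max(0,w_j\cdot u+b_j)\big)_j$, so that $F_\omega(u)=a\cdot h(u)$. Except with probability $e^{-cN}$, we have $\sum_j(|w_j|^2+b_j^2)\le4Nk$. On this event, $h$ is bounded by $D^5$ on the unit ball and is $D^5$-Lipschitz.

**Separated points.** We use a separation argument of the kind in Oymak & Soltanolkotabi (2020). Let $M\le2n$ points $u_l$ of the unit ball be pairwise at least $\delta$ apart, with $\delta\le1$. Let $v$ be a unit vector, and choose $l$ with $|v_l|\ge M^{-1/2}$. With probability at least $1/3$,
$$|w|\le4\sqrt k,\qquad|w\cdot u_l|\le1,\qquad|w\cdot(u_l-u_{l'})|\ge\frac{\delta}{4M}\quad\text{for all }l'\ne l .$$
Consider $b\mapsto\sum_{l'}v_{l'}\max(0,w\cdot u_{l'}+b)$ on the interval of radius $\delta/(4M)$ around $-w\cdot u_l$. It has a single kink there, at which its slope changes by $v_l$. Its squared integral over this interval is thus at least $c\delta^3M^{-4}$.

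Keep only the neurons with $|w|\le4\sqrt k$ and $|b|\le2$, setting the others to zero. The activation vector of one neuron then has squared norm at most $CD^2$, and second moment matrix at least $c\delta^3D^{-4}I$.

For independent positive semidefinite $M\times M$ matrices of norm at most $R$, whose sum has expectation at least $\lambda I$, the sum is at least $\lambda I/2$ except with probability $Me^{-\lambda/8R}$ (Tropp, 2012). Hence the Gram matrix of the vectors $h(u_l)$ satisfies
$$K\succeq c\,\delta^3D^4I\qquad\text{except with probability }2D\exp(-cN\delta^3D^{-6}). \tag{11}$$

**Lower bound.** With probability at least $1/2$, the bounds on $h$ hold, and (11) gives $K\succeq I$ at the $n$ points defined by $\xi^*$. Let $H_\xi$ be the $2n\times N$ feature matrix, and let $y\in\mathbb R^{2n}$ list each label twice. Then $H_{\xi^*}$ has rank $n$, and $H_{\xi^*}a^*=y$ for some $a^*$ with $|a^*|^2\le n$.

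For $|\xi-\xi^*|\le\varepsilon D^{-7}$, we have $\|H_\xi-H_{\xi^*}\|\le\varepsilon$. So $H_\xi$ has at most $n$ singular values above $\varepsilon$, and these are at most $D^6$. Integrating over the output weights gives
$$\det\big(I+H_\xi H_\xi^\top/T\big)^{-1/2}\exp\Big(-\tfrac12\min_a\big(|a|^2+|H_\xi a-y|^2/T\big)\Big)\ge\varepsilon^nD^{-7n}.$$
These stems have prior mass at least $c(\varepsilon D^{-7}/2)^q$. Since $q\le n$, we obtain $Z_T\ge\varepsilon^{n+q}D^{-16n}$.

**Upper bound.** Suppose that the stem maps views of two different samples to within $D^{-8}$ of each other. On the event where $h$ is $D^5$-Lipschitz, the difference of the two outputs is a centered Gaussian of variance at most $D^{-6}$. Unless this difference exceeds $1/(2D)$, the loss is at least $1/(16D^2)$. Such stems contribute at most $e^{-D^3}$ to $Z_T$.

Suppose instead that no such views exist, but that more than $\eta n$ samples have their two views more than $D^{-16}$ apart. Then more than $(1+\eta)n$ stem outputs are pairwise $D^{-16}$ apart. By (11), their Gram matrix is at least $D^{-46}I$, except with probability $e^{-D^4}$. Integrating over the output weights, these stems contribute at most $D^{46n}\varepsilon^{(1+\eta)n}+e^{-D^3}$.

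Since $n\le D$, the terms $e^{-D^3}$ are negligible for large $D$. Using $q\le\eta n/2$ and $\varepsilon=D^{-150/\eta}$, the probability of failure is at most
$$2D^{62n}\,\varepsilon^{\eta n-q}\le2D^{-13n}\le D^{-n}.\qquad∎$$
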